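# How Many Factors Can Be Shown to Matter in the Pricing Kernel?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that factor returns are i.i.d. normal with variances at most $L$, and that the loadings of the pricing kernel have $\ell_1$-norm at most $B$. For fixed $B$ and $L$, we prove that the largest number of factors that $T$ observations can show to be in the kernel, at level $\alpha$ and with power $1-\beta>\alpha$, is asymptotically
$$\frac{2^{1/3}}{3}\left(\frac{B^2LT}{z_\alpha+z_\beta}\right)^{2/3},$$
where $z_\alpha$ and $z_\beta$ are upper normal quantiles. The ceiling applies to every such economy, whatever the number of candidate factors and their correlations, and even if the covariance matrix is known. An exact confidence bound that does not know the covariance matrix attains it in an economy of uncorrelated factors. In contrast, tests of one loading at a time yield, in expectation, only $O(\sqrt T)$ rejections beyond their nominal levels.

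***JEL classification*: G11; G12; C12; C58**

***Keywords*: Pricing kernel, Sparsity tests, Power envelope, Gram–Schmidt walk**

## 1 Introduction

Whether the pricing kernel contains few factors or many is a central question about the factor zoo. Luo, Zhou, and Zhou (2024), hereafter LZZ, approach it through the efficient portfolio. They assume normal returns, bounded moments, and efficient weights of bounded $\ell_1$-norm. They prove that a LASSO portfolio is then asymptotically efficient whenever $\log(N)/T\to0$, where $N$ is the number of candidates and $T$ is the sample size. Removing one factor at a time, they report that about 40 of 174 matter. Their theorem concerns portfolio performance, and leaves open how large a count any method could establish under the same assumptions.

In this paper, we answer that question, including the constant. Throughout, returns are i.i.d. normal, variances are at most $L$, and the kernel's loadings have $\ell_1$-norm at most $B$.

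Our first contribution is a bound on every test of the hypothesis that the kernel has at most $k$ factors. If $k\to\infty$ and $TB^2L/k^{3/2}\to c<\infty$, the asymptotic power of a level-$\alpha$ test is at most
$$\Phi\left(c\sqrt{2/27}-z_\alpha\right).$$
The bound holds at *every* economy in the class, and not only at a least favorable one. It needs no restriction on $N$ or on the eigenvalues of the covariance matrix. For fixed $B$ and $L$, the hypothesis therefore cannot be rejected with nontrivial power once $k$ grows faster than $T^{2/3}$, however dense the true kernel is.

Our second contribution is a lower confidence bound for the number of factors. It is valid in finite samples with an unknown covariance matrix whenever $T\ge N+2$. When $k/T\to0$, it attains the power bound in an economy of $3k$ uncorrelated factors with equal premia. One-at-a-time tests are limited to order $\sqrt T$ excess rejections. For fixed $B$ and $L$, the largest count available from such tests can thus be raised by a factor of order $T^{1/6}$, and no method goes further.

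Our third contribution treats each covariance matrix separately. When that matrix is known, its principal minors determine the largest demonstrable count up to a logarithmic factor.

The paper connects three strands of literature. The first studies the size of the kernel. Ao, Li, and Zheng (2019), LZZ, and Chen, Ding, Li, and Zheng (2026) construct sparse estimates of the efficient portfolio. Kozak, Nagel, and Santosh (2020) and Dickerson, Julliard, and Mueller (2026) present evidence against sparsity. He, Zhao, and Zhou (2024) test sparsity formally and find that at least forty factors are needed, and Kolesár, Müller, and Roelsgaard (2026) develop sparsity tests for regressions. We ask what any valid test of this kind can show.

The second strand is the statistical theory of sparsity testing, an instance of the one-sided inference of Donoho (1988). The closest work is Carpentier and Verzelen (2019, 2021). For orthogonal or well-conditioned designs, they determine, up to constants or logarithms, the distance from sparsity at which *all* alternatives become detectable. We determine when *any* alternative in an $\ell_1$ ball is detectable, under arbitrary correlation and with the exact constant. For uncorrelated factors, the exponent $2/3$ can be anticipated from the classical $\sqrt N/T$ detection threshold (Ingster and Suslina, 2003). For arbitrary correlation, the best earlier tool that we know is Maurey's approximation lemma (Pisier, 1981), which gives a ceiling of order $T$.

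The third strand is discrepancy theory. Our proof uses the Gram–Schmidt walk of Bansal, Dadush, Garg, and Lovett (2018), including their decomposition of the walk into orthogonal phases. We also use the variance accounting of Harshaw, Sävje, Spielman, and Zhang (2024), who discuss a sum-preserving version of the walk as well. We add a stopping rule governed by determinants, a sharp Frobenius-norm inequality, and a change of measure that turns this inequality into a power bound.

Section 2 states the ceiling, and Section 3 attains it. Section 4 treats a given covariance matrix, and Section 5 concludes. The appendices contain the proofs.

## 2 Methodology

### 2.1 The Number of Factors in the Kernel

Let $r\in\mathbb R^N$ be the vector of excess factor returns, with mean $\mu$ and positive definite covariance matrix $\Sigma=(\sigma_{jl})$. Define
$$b=\Sigma^{-1}\mu,\qquad \zeta=\mu'\Sigma^{-1}\mu,\qquad K(b)=\#\{j:b_j\ne0\}.$$
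The pricing kernel is $1-b'(r-\mu)$, the maximum Sharpe ratio is $\sqrt\zeta$, and $K(b)$ is the number of factors that matter. We call $(b,\Sigma)$ an *economy* and make three assumptions.

**H1**: The observations $r_1,\dots,r_T$ are i.i.d. $\mathcal N(\Sigma b,\Sigma)$.

**H2**: $\max_j\sigma_{jj}\le L$.

**H3**: $\|b\|_1\le B$.

For fixed $B$ and $L$, these are Assumptions A1–A4 of LZZ with the constants relabeled. Indeed, their efficient portfolio is $b/(\gamma(1+\zeta))$ for risk aversion $\gamma$, so their bounds on this portfolio and on $\zeta$ give H3. Conversely, H2 and H3 give $\zeta\le B^2L$ and $|\mu_j|\le BL$. We do not need their growth condition on $N$.

A statistic $\widehat K$ is a lower confidence bound of level $1-\alpha$ if $P(\widehat K\le K(b))\ge1-\alpha$ in every economy. The event $\widehat K>k$ then defines a level-$\alpha$ test of $K(b)\le k$. We fix $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

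Correlation enters through
$$D_m=\max_{|S|=m}(\det\Sigma_S)^{1/m},\qquad 1\le m\le N,\tag{1}$$
where $\Sigma_S$ is the covariance matrix of the factors in $S$. Hadamard's inequality applied to $\Sigma_S^{-1}$ gives $(\det\Sigma_S)^{m-1}\le\prod_{j\in S}\det\Sigma_{S\setminus j}$. Hence $L\ge D_1\ge D_2\ge\cdots$.

### 2.2 Geometric Interpretation

A special case explains the constant. Let $\Sigma=LI$ and $b_j=B/N$. Keep each factor with probability $p=k/N$ and multiply the surviving loadings by $1/p$. The resulting kernel has about $k$ factors.

Each standardized sample mean is shifted by a mean-zero variable of variance $a^2p(1-p)$, where $a^2=TB^2L/k^2$. An observer who does not know which factors survived sees only a slight excess dispersion. The squared Frobenius norm of the excess covariance is
$$Na^4p^2(1-p)^2=ka^4\,p(1-p)^2\le\tfrac4{27}ka^4,\tag{2}$$
with equality at $p=1/3$.

With correlated factors, independent rounding errors accumulate along common directions and become visible. The proof coordinates the rounding so that an analogue of (2) holds for every economy.

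### 2.3 The Power Bound

In all limits, $N$, $T$, $B$, $L$, $b$, and $\Sigma$ may vary along the sequence unless they are stated to be fixed.

**Theorem 1.** *Consider economies $(b,\Sigma)$ satisfying H1–H3 and integers $k\to\infty$ such that*
$$\limsup\frac{TB^2L}{k^{3/2}}\le c<\infty.\tag{3}$$
*Let $\phi$ be tests, possibly randomized and possibly depending on $b$ and $\Sigma$, such that $\mathbb E_{\tilde b,\Sigma}\,\phi\le\alpha$ whenever $K(\tilde b)\le k$ and $\|\tilde b\|_1\le B$. Then*
$$\limsup\mathbb E_{b,\Sigma}\,\phi\le\Phi\left(c\sqrt{2/27}-z_\alpha\right).\tag{4}$$
*The conclusion remains true if $L$ in (3) is replaced by $D_m$, for any integers $m\le N$ with $m\to\infty$ and $m/k\to0$.*

We make three remarks about Theorem 1.

First, the test needs to hold its level only at sparse economies with the same covariance matrix and the same $\ell_1$ bound. Knowing $\Sigma$ or $B$ therefore does not lift the ceiling. Neither does sample splitting or comparing out-of-sample Sharpe ratios.

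Second, rejecting any given model is easier than rejecting all models of its size. Take the economy of Section 2.2 with $N=3k$, fixed $B$ and $L$, and $T^{2/3}\ll k\ll T$. Given $\Sigma$, a prespecified $k$-factor model implies that the omitted factors have mean zero. The $z$-statistic of their sum has expectation $\sqrt{2TB^2L/(9k)}\to\infty$, so the model is rejected with probability tending to one. Yet no test has nontrivial asymptotic power against the hypothesis that *some* $k$-factor model holds.

Third, the proof uses only a Gaussian shift experiment. It applies unchanged to a fixed-design regression $y=Xb+\xi$ with standard normal errors and columns of squared norm at most $TL$.

### 2.4 Relation with Drop-one Tests

The next bound applies to a drop-one procedure whenever each comparison is a valid test of a zero loading.

**Proposition 1.** *Assume H1–H3. For each $j$, let $\phi_j$ be a test of $b_j=0$ with level $\alpha_j$ over the economies satisfying H1–H3. Then*
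$$\mathbb E_{b,\Sigma}\sum_j\phi_j\le\sum_j\alpha_j+B\sqrt{\frac{LT}{2\pi}}.$$

With a Bonferroni correction and fixed $B$ and $L$, the expected number of significant factors is therefore $O(\sqrt T)$.

## 3 Attaining the Ceiling

### 3.1 An Exact Lower Confidence Bound

Fix a nonzero reference portfolio $\omega_0$ before seeing the data, and let $\theta$ be its Sharpe ratio. If $b\neq0$, then
$$\rho\equiv\operatorname{Corr}(\omega_0'r,\;b'r)=\theta/\sqrt\zeta.\tag{5}$$
This identity is familiar from Kandel and Stambaugh (1987) and Shanken (1987). If $\omega_0$ is close to efficient, the kernel must be highly correlated with it. If no small set of factors tracks $\omega_0$ that well, the kernel must contain many factors.

Let $N\ge2$ and $T\ge N+2$. Put $\alpha_2=\alpha/(4\log N)$ and $\alpha_1=\alpha-2\alpha_2$. Let $\bar r$ and $\widehat\Sigma$ be the maximum likelihood estimates. We use three quantile functions.

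1. The statistic $F=\frac{T-N}{N}\bar r'\widehat\Sigma^{-1}\bar r$ has the $F_{N,T-N}$ distribution with noncentrality $T\zeta$. Let $Q_1(\zeta)$ be its $\alpha_1$-quantile, and set $\bar\zeta=\sup\{x\ge0:Q_1(x)\le F\}$, with $\sup\emptyset=0$.
2. Let $Q_2(\theta)$ be the $(1-\alpha_2)$-quantile of the sample Sharpe ratio $\hat\theta$ of $\omega_0$, which is a scaled noncentral $t$ variable. Set $\underline\theta=\inf\{x:Q_2(x)\ge\hat\theta\}$.
3. Let $Q_3(\rho)$ be the $\alpha_2$-quantile of the sample correlation of $T$ bivariate normal observations with correlation $\rho$.

All three functions are nondecreasing, by the standard stochastic monotonicity of these families.

Let $\widehat R(S)$ be the sample multiple correlation from regressing $\omega_0'r_t$ on a constant and the factors in $S$. If $\underline\theta\le0$, set $\widehat K=0$. Otherwise set
$$\widehat K=\min\left\{|S|:\widehat R(S)\ge Q_3(\underline\rho)\right\},\qquad \underline\rho=\min\left\{1,\;\underline\theta/\sqrt{\bar\zeta}\right\},\tag{6}$$
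with $\underline\rho=1$ when $\bar\zeta=0$. The minimum exists because the full set of factors has $\widehat R=1$. Computing it is a best-subset problem, and we make no claim about running time.

### 3.2 Validity and Power

**Theorem 2.** *(i) Under H1 alone, with $N\ge2$ and $T\ge N+2$, we have $P(\widehat K\le K(b))\ge1-\alpha$.*

*(ii) Let $k\to\infty$, $k/T\to0$, and $TB^2L/k^{3/2}\to c\in(0,\infty)$. Take $N=3k$, $\Sigma=LI$, $b=(B/N)\mathbf 1$, and $\omega_0=\mathbf 1$. Then*
$$P(\widehat K>k)\to\Phi\left(c\sqrt{2/27}-z_\alpha\right).$$

Let $K_T^\star$ be the supremum of all $k$ with the following property: for some $N$, some economy satisfying H1–H3, and some lower confidence bound of level $1-\alpha$, the bound exceeds $k$ with probability at least $1-\beta$.

**Corollary 1.** *Fix $B,L>0$ and $0<\alpha<1-\beta<1$. As $T\to\infty$,*
$$K_T^\star=(1+o(1))\,\frac{2^{1/3}}3\left(\frac{B^2LT}{z_\alpha+z_\beta}\right)^{2/3}.\tag{7}$$
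*This holds whether coverage is required under H1 alone or only under H1–H3, and whether or not $\Sigma$ is known.*

## 4 A Given Covariance Matrix

Corollary 1 optimizes over covariance matrices, but correlation can lower the ceiling. Suppose that $\Sigma$ is the sum of a positive semidefinite matrix of fixed rank $q$ and an idiosyncratic covariance matrix with diagonal at most $L_0$. For $|S|=m$, the $q$ largest eigenvalues of $\Sigma_S$ are at most $mL$, and the others sum to at most $mL_0$. For fixed $L$ and $L_0$, it follows that $D_m\le L_0+o(1)$ as $m\to\infty$. Theorem 1 then holds with the idiosyncratic variance $L_0$ in place of $L$.

For a general matrix, define
$$\kappa=\max\left\{m\le N:\;m^{3/2}\le TB^2D_m\right\}.\tag{8}$$

**Theorem 3.** *Assume H1 and H2, let $\Sigma$ be known, and suppose that $\kappa\to\infty$.*

*(i) If $k/\kappa\to\infty$, every level-$\alpha$ test of $K(b)\le k$ has power at most $\alpha+o(1)$, uniformly over $\|b\|_1\le B$.*

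*(ii) If $k\ge1$ and $k\log(NTB^2L)/\kappa\to0$, there are loadings $b$ with $\|b\|_1\le B$ and tests whose size over all $k$-sparse loadings tends to zero and whose power at $b$ tends to one.*

For example, suppose that $B$ and $L$ are fixed, $D_m\asymp m^{-\nu}$ for some $\nu\ge0$, and $T\le N\le T^{O(1)}$. The largest demonstrable count is then $T^{2/(3+2\nu)+o(1)}$.

## 5 Conclusion

Under normal returns and bounded variances, the $\ell_1$ bound that makes the efficient portfolio learnable also limits what can be learned about its size. No method can demonstrate more than order $T^{2/3}$ factors in any such economy, and (7) gives the best constant.

The ceiling is asymptotic and depends on $B$, so it does not contradict the empirical count of LZZ. Our attaining example has fewer factors than observations. For other covariance matrices, Theorem 3 assumes that the matrix is known and leaves a logarithmic gap. Sharp constants for each covariance matrix, and the case of non-normal returns, remain open.

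## References

Ao, M., Y. Li, and X. Zheng. 2019. Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies* 32:2890–919.

Bansal, N., D. Dadush, S. Garg, and S. Lovett. 2018. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Proceedings of STOC*. arXiv:1708.01079.

Carpentier, A., and N. Verzelen. 2019. Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics* 47. arXiv:1703.00167.

———. 2021. Optimal sparsity testing in linear regression model. *Bernoulli* 27. arXiv:1901.08802.

Chen, Z., Y. Ding, Y. Li, and X. Zheng. 2026. Cross-sectional learning and inference for the stochastic discount factor. Working paper.

Dickerson, A., C. Julliard, and P. Mueller. 2026. The co-pricing factor zoo. arXiv:2604.04430.

Donoho, D. L. 1988. One-sided inference about functionals of a density. *Annals of Statistics* 16:1390–420.

Harshaw, C., F. Sävje, D. Spielman, and P. Zhang. 2024. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119. arXiv:1911.03071.

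He, J., L. Zhao, and G. Zhou. 2024. No sparsity in asset pricing: Evidence from a generic statistical test. PHBS Working Paper 20241202.

Ingster, Y. I., and I. A. Suslina. 2003. *Nonparametric goodness-of-fit testing under Gaussian models.* Springer.

Kandel, S., and R. F. Stambaugh. 1987. On correlations and inferences about mean-variance efficiency. *Journal of Financial Economics* 18:61–90.

Kolesár, M., U. K. Müller, and S. T. Roelsgaard. 2026. The fragility of sparsity. arXiv:2311.02299.

Kozak, S., S. Nagel, and S. Santosh. 2020. Shrinking the cross-section. *Journal of Financial Economics* 135:271–92.

Luo, B., G. Zhou, and T. Zhou. 2024. Which factors matter in the pricing kernel? Working paper, August version.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Shanken, J. 1987. Multivariate proxies and asset pricing relations: Living with the Roll critique. *Journal of Financial Economics* 18:91–110.

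## Appendices

## A Proof of Theorem 1

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ for the Frobenius norm and inner product. Given a filtration $(\mathcal G_i)$, we write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal G_i)$. The vector $\xi$ is standard normal and independent of everything else, and $\mathbb E_\xi$ integrates over $\xi$ alone. The symbol $c_0$ denotes an absolute constant that may change between lines.

### A.2 Lemmas

The first lemma constructs a random sparse kernel.

**Lemma 1.** *Let $x_1,\dots,x_N\in\mathbb R^d$ have Gram matrix $G$, and let $\pi\in[0,\infty)^N$ have sum $n$. Let $1\le m\le N$ and $a>0$ satisfy*
$$a^{2m}\ge(m+1)^2\max_{|S|=m}\det G_S.\tag{A.1}$$
*There is a finite probability space with a filtration $\mathcal G_0\subset\dots\subset\mathcal G_N$, a random vector $\tilde\pi\ge0$, and an adapted sequence $(V_i,\Delta_i,\Gamma_i,\eta_i)_{i=1}^N$ with the following properties.*

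*(a) The vector $\tilde\pi$ has sum $n$ and at most $n+m$ nonzero entries, and $h\equiv\sum_j(\tilde\pi_j-\pi_j)x_j=\sum_i\Delta_i$.*

*(b) The $V_i$ are mutually orthogonal subspaces, $\Delta_i\in V_i$, and $\Gamma_i$ is a symmetric matrix with range in $V_i$.*

*(c) $\mathbb E_{i-1}\Delta_i=0$ and $\mathbb E_{i-1}\Delta_i\Delta_i'=\mathbb E_{i-1}\Gamma_i$.*

*(d) $\|\Delta_i\|\le a$, $\|\Gamma_i\|_F\le a^2/4$, $0\le\eta_i\le1$, and $\sum_i\eta_i\le n$.*

*(e) $\mathbb E_{i-1}\|\Delta_i\|^2\le a^2\,\mathbb E_{i-1}\eta_i$ and $\mathbb E_{i-1}\|\Gamma_i\|_F^2\le\frac4{27}a^4\,\mathbb E_{i-1}\eta_i$.*

*Proof.* **(1) The walk.** Start from the vector of fractional parts $y=\pi-\lfloor\pi\rfloor$ and the active set $A=\{j:0<y_j<1\}$. While $A$ is nonempty, begin a *phase* whose *pivot* $p$ is the smallest active index. Repeat the following until $p$ leaves $A$.

- If $A\ne\{p\}$, let $w$ be $x_p$ minus its orthogonal projection onto the affine hull of $\{x_j:j\in A\setminus p\}$.
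- If $A=\{p\}$ or $\|w\|>a$, remove $p$ from $A$ without changing $y$. We say that $p$ is *parked*.
- Otherwise take a *step*. Write $w=\sum_ju_jx_j$, where $u$ is supported on $A$, $u_p=1$, and $\sum_ju_j=0$. The set $\{\delta:y+\delta u\in[0,1]^N\}$ is a compact interval with zero in its interior. Draw $\delta$ from its two endpoints so that it has mean zero. Replace $y$ by $y+\delta u$, and remove from $A$ every coordinate that has reached $0$ or $1$.

Each repetition removes an index, so the walk ends. Put $\tilde\pi=\lfloor\pi\rfloor+y$ with the final $y$.

Let $\mathcal G_i$ be generated by the first $i$ phases. Let $\Delta_i$ be the sum of the vectors $\delta w$ in phase $i$, and let $\eta_i$ be the final $y$-coordinate of its pivot. If there are fewer than $N$ phases, set the remaining objects to zero.

Steps preserve $\sum_jy_j$, and the pivots are distinct. Hence $\sum_j\tilde\pi_j=n$, $\sum_i\eta_i\le n$, and $h=\sum_i\Delta_i$.

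**(2) Sparsity.** The unparked entries of $\tilde\pi$ are nonnegative integers, so at most $n$ of them are nonzero.

Suppose that $p_0,\dots,p_m$ were all parked, in that order. When $p_l$ was parked, with $l<m$, the later indices were still active. Thus $x_{p_l}$ is at distance greater than $a$ from the affine hull of $x_{p_{l+1}},\dots,x_{p_m}$. Computing volume as a product of heights gives
$$\left\|(x_{p_0}-x_{p_m})\wedge\dots\wedge(x_{p_{m-1}}-x_{p_m})\right\|>a^m.$$
Expanding the exterior product leaves $m+1$ terms, each of norm at most $\max_{|S|=m}(\det G_S)^{1/2}$. This contradicts (A.1). At most $m$ indices are therefore parked, which proves (a).

**(3) Orthogonality.** Let $H(A)=\operatorname{span}\{x_j-x_l:j,l\in A\}$. Let $A^i$ be the active set after phase $i$, and put $V_i=H(A^{i-1})\cap H(A^i)^\perp$. These subspaces are mutually orthogonal because the spaces $H(A^i)$ decrease.

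Fix a phase $i$ and number its steps $t=1,\dots,\nu$, where $\nu\ge0$ is random. Let $A_t$, $w_t$, and $\delta_t$ be the active set, direction, and size of step $t$. Then $w_t\in H(A_t)$ and $w_t\perp H(A_t\setminus p)$. Since $A^i\subset A_t\setminus p$, we have $w_t\in V_i$.

Put $\tau_t=\|w_t\|^2\le a^2$, $w_0=0$, and $\tau_0=0$. For $1\le s\le t$, the difference $w_t-w_s$ lies in $H(A_s\setminus p)$, so $w_s'w_t=\tau_s$. Two consequences follow.

- The vectors $w_t-w_{t-1}$ are orthogonal, with squared norms $\tau_t-\tau_{t-1}$.
- The matrices $M_t=w_tw_t'-w_{t-1}w_{t-1}'$ are Frobenius-orthogonal, with $\|M_t\|_F^2=\tau_t^2-\tau_{t-1}^2$. This is because $\langle w_sw_s',w_tw_t'\rangle_F=\tau_s^2$ for $s\le t$.

**(4) Moments.** Condition on $\mathcal G_{i-1}$ and drop the index $i$. Let $\mathcal F_t$ be generated by the first $t$ steps of the phase, and let $f_t$ be the pivot's coordinate after those steps. The event $\{t\le\nu\}$ and the vector $w_t$ are $\mathcal F_{t-1}$-measurable.

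The process $f_t$ is a martingale in $[0,1]$ with increments $\delta_t$ and final value $\eta$. On $\{t\le\nu\}$, define
$$v_t=\operatorname{Var}(\eta\mid\mathcal F_{t-1})=\mathbb E\Big(\sum_{s=t}^{\nu}\delta_s^2\;\Big|\;\mathcal F_{t-1}\Big)\le f_{t-1}(1-f_{t-1}),$$
and put $\Gamma=\sum_{t\le\nu}v_tM_t$. This matrix is symmetric with range in $V_i$, which completes (b).

The terms $\delta_tw_t$ are martingale differences. Therefore $\mathbb E\Delta=0$ and
$$\mathbb E\Delta\Delta'=\mathbb E\sum_{s\le\nu}\delta_s^2w_sw_s'=\mathbb E\sum_{t\le\nu}M_t\sum_{s=t}^\nu\delta_s^2=\mathbb E\Gamma.$$
This proves (c). Taking traces gives $\mathbb E\|\Delta\|^2\le a^2\operatorname{Var}\eta\le a^2\mathbb E\eta$.

Summation by parts gives $\Delta=\sum_{t\le\nu}(\eta-f_{t-1})(w_t-w_{t-1})$, so $\|\Delta\|^2\le\tau_\nu\le a^2$. Also,
$$\|\Gamma\|_F^2=\sum_{t\le\nu}v_t^2(\tau_t^2-\tau_{t-1}^2)\le a^4/16.$$
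This completes (d).

Finally, $f(1-f)^2\le4/27$ on $[0,1]$, so $v_t^2\le\frac4{27}f_{t-1}=\frac4{27}\mathbb E(\eta\mid\mathcal F_{t-1})$. The weights $\mathbf 1_{\{t\le\nu\}}(\tau_t^2-\tau_{t-1}^2)$ are nonnegative and $\mathcal F_{t-1}$-measurable. Hence
$$\mathbb E\|\Gamma\|_F^2\le\tfrac4{27}\,\mathbb E(\eta\,\tau_\nu^2)\le\tfrac4{27}a^4\,\mathbb E\eta,$$
which completes (e). □

The second lemma shows that the rounding is hard to detect in Gaussian noise.

**Lemma 2.** *Consider a sequence of constructions from Lemma 1 with $n\to\infty$ and $\limsup na^4\le c^2<\infty$. Let $\phi:\mathbb R^d\to[0,1]$ be measurable and satisfy $\mathbb E_\xi\phi(h+\xi)\le\alpha$ for every realization of $h$. Then*
$$\limsup\mathbb E_\xi\phi(\xi)\le\Phi(s-z_\alpha),\qquad s=c\sqrt{2/27}.$$

*Proof.* Put $\epsilon_i^2=\|\Delta_i\|^2+\|\Gamma_i\|_F\le\frac54a^2$. Since $a\to0$, we may assume that $\epsilon_i\le1$.

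**(1) A signed change of measure.** Define
$$\ell_i(y)=1+\Delta_i'y+\tfrac12\left\langle\Delta_i\Delta_i'-\Gamma_i,\;yy'-I\right\rangle_F.$$
Clearly $\mathbb E_\xi\ell_i(\xi)=1$. By Lemma 1(c),
$$\mathbb E_{i-1}\ell_i(y)=1\quad\text{for every fixed }y.\tag{A.2}$$
By Lemma 1(b), $\ell_i(y)$ depends only on the projection of $y$ onto $V_i$. Set
$$g_i=\Delta_i'\xi+\tfrac12\|\Delta_i\|^2,\qquad q_i=\tfrac12(\xi'\Gamma_i\xi-\operatorname{tr}\Gamma_i),\qquad \psi_i=\ell_i(\Delta_i+\xi)e^{-g_i}-1.$$
Given the walk, the $\psi_i$ are independent. The Gaussian shift formula
$$\mathbb E_\xi f(\xi)=\mathbb E_\xi\left[f(v+\xi)\,e^{-v'\xi-\|v\|^2/2}\right]\tag{A.3}$$
gives $\mathbb E_\xi\psi_i=0$ and $\mathbb E_\xi|\ell_i(\xi)|=\mathbb E_\xi|1+\psi_i|$.

**(2) Expansion of one factor.** Fix the walk and drop the index $i$. Direct substitution gives
$$\ell(\Delta+\xi)=1+g+\tfrac12\left(g+\tfrac12\|\Delta\|^2\right)^2-q-\Delta'\Gamma\xi-\tfrac12\Delta'\Gamma\Delta.$$
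We have $\mathbb E_\xi q^2=\frac12\|\Gamma\|_F^2$, and the moments of a centered Gaussian quadratic form are comparable with dimension-free constants. Thus, in each fixed $\mathcal L^p$ norm,
$$g=O(\epsilon),\qquad e^{|g|}=O(1),\qquad q=O(\epsilon^2),\qquad \Delta'\Gamma\xi+\tfrac12\Delta'\Gamma\Delta=O(\epsilon^3).$$
Since $|e^g-1-g-g^2/2|\le|g|^3e^{|g|}$, Hölder's inequality gives $\ell(\Delta+\xi)-e^g+q=O(\epsilon^3)$ in each such norm. Now
$$\psi+q=e^{-g}\left(\ell(\Delta+\xi)-e^g+q\right)+q(1-e^{-g}).$$
Applying Hölder's inequality again,
$$\left(\mathbb E_\xi|\psi_i+q_i|^3\right)^{1/3}\le c_0\epsilon_i^3,\qquad\mathbb E_\xi|\psi_i|^3\le c_0\epsilon_i^6.\tag{A.4}$$
The negative part of $1+\psi_i$ is at most $|\psi_i|^3$. Consequently,
$$\mathbb E_\xi|\ell_i(\xi)|\le1+c_0\epsilon_i^6.\tag{A.5}$$

**(3) Typical walks.** By Lemma 1(d) and (e),
$$\mathbb E\sum_i\epsilon_i^6\le4\,\mathbb E\sum_i\left(\|\Delta_i\|^6+\|\Gamma_i\|_F^3\right)\le5na^6\to0.$$
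Let $X_i=\|\Gamma_i\|_F^2-\frac4{27}a^4\eta_i$. Then $\mathbb E_{i-1}X_i\le0$, $|X_i|\le a^4$, and $\mathbb E\sum_i|X_i|\le na^4$. Hence $\sum_iX_i$ is bounded above by the martingale sum $\sum_i(X_i-\mathbb E_{i-1}X_i)$, whose variance is at most $na^8\to0$.

Since $\sum_i\eta_i\le n$, there are deterministic $\varepsilon\to0$ and events $\mathcal E$ with $P(\mathcal E)\to1$ on which
$$\sum_i\epsilon_i^6\le\varepsilon,\qquad\tfrac12\sum_i\|\Gamma_i\|_F^2\le s^2+\varepsilon.\tag{A.6}$$

**(4) Reduction to one walk.** Let $J$ be the first $i$ with $\sum_{l\le i}\epsilon_l^6>1$, or $N$ if there is none. By (A.2) and optional stopping, $\mathbb E\prod_{i\le J}\ell_i(y)=1$ for every $y$. Therefore
$$\mathbb E_\xi\phi(\xi)=\mathbb E\,\mathbb E_\xi\Big[\phi(\xi)\prod_{i\le J}\ell_i(\xi)\Big].$$
We have $\sum_{i\le J}\epsilon_i^6\le2$. Independence and (A.5) then bound the inner expectation, in absolute value, by an absolute constant. The complement of $\mathcal E$ thus contributes $o(1)$.

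On $\mathcal E$ we have $J=N$ once $\varepsilon<1$. Orthogonality gives $\ell_i(h+\xi)=\ell_i(\Delta_i+\xi)$ and $h'\xi+\frac12\|h\|^2=\sum_ig_i$. Applying (A.3) with $v=h$,
$$\mathbb E_\xi\phi(\xi)\le\max_{\mathcal E}\,\mathbb E_\xi\left[\phi(h+\xi)W\right]+o(1),\qquad W=\prod_i(1+\psi_i).\tag{A.7}$$

**(5) The limit.** For each term of the sequence, fix a walk that attains the maximum in (A.7). By (A.4), (A.6), and Minkowski's inequality,
$$\limsup\sum_i\mathbb E_\xi\psi_i^2\le s^2,\qquad\sum_i\mathbb E_\xi|\psi_i|^3\to0.$$
Every subsequence has a further subsequence along which $\sum_i\mathbb E_\xi\psi_i^2\to\sigma^2$ for some $\sigma\in[0,s]$. We work along it.

Lyapunov's theorem gives $\sum_i\psi_i\Rightarrow\sigma Z$ with $Z$ standard normal. The von Bahr–Esseen inequality gives
$$\mathbb E_\xi\Big|\sum_i(\psi_i^2-\mathbb E_\xi\psi_i^2)\Big|^{3/2}\le c_0\sum_i\mathbb E_\xi|\psi_i|^3\to0,$$
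so $\sum_i\psi_i^2\to\sigma^2$ in probability. Also $\sum_i|\psi_i|^3\to0$ in probability. Expanding the logarithm yields $W\Rightarrow e^{\sigma Z-\sigma^2/2}$.

Moreover, $\mathbb E_\xi W^2=\prod_i(1+\mathbb E_\xi\psi_i^2)$ is bounded, so $W$ is uniformly integrable. Put $\lambda=e^{\sigma z_\alpha-\sigma^2/2}$. Since $\phi W\le\lambda\phi+(W-\lambda)^+$,
$$\limsup\mathbb E_\xi[\phi(h+\xi)W]\le\lambda\alpha+\mathbb E\left(e^{\sigma Z-\sigma^2/2}-\lambda\right)^+=\Phi(\sigma-z_\alpha).$$
The right side is at most $\Phi(s-z_\alpha)$. Together with (A.7), this proves the lemma. □

### A.3 Proof of Theorem 1

If $N\le k$ or $b=0$, the economy belongs to the null hypothesis and the power is at most $\alpha$. We may therefore assume that $N>k$ and $b\ne0$. It suffices to prove the version with $D_m$, because the first version follows by taking $m=\lfloor\sqrt k\rfloor$ and using $D_m\le L$.

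Changing the signs of factors and decreasing $B$, we may assume that $b\ge0$ and $\|b\|_1=B$. With $\Sigma$ fixed, the statistic
$$Y=\sqrt T\,\Sigma^{-1/2}(\bar r-\Sigma b)$$
is sufficient. Under loadings $\tilde b$, it has law $\mathcal N(\sqrt T\Sigma^{1/2}(\tilde b-b),I)$. Replacing $\phi$ by $\mathbb E(\phi\mid Y)$, we may treat $\phi$ as a function of $Y$.

Let $e_j$ be the coordinate vectors, and apply Lemma 1 with
$$n=k-m,\qquad\pi=\frac nBb,\qquad x_j=\frac{\sqrt TB}n\Sigma^{1/2}e_j,\qquad a^2=(m+1)^{2/m}\,\frac{TB^2D_m}{n^2}.$$
Condition (A.1) holds by (1). Since $m\to\infty$ and $n/k\to1$, we have $\limsup na^4\le c^2$.

Every realization of $\tilde b=B\tilde\pi/n$ has $K(\tilde b)\le k$ and $\|\tilde b\|_1=B$. Under it, $Y$ has the law of $h+\xi$. The level condition therefore gives $\mathbb E_\xi\phi(h+\xi)\le\alpha$ for every realization. Under $b$, the statistic $Y$ has the law of $\xi$, and Lemma 2 gives (4). □

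## B Proof of Proposition 1

The loadings $b-b_je_j$ satisfy H3 and the null hypothesis of $\phi_j$. Relative to $b$, they shift $Y$ by a vector of length $|b_j|\sqrt{T\sigma_{jj}}$. A shift of length $x$ changes a standard normal law by $2\Phi(x/2)-1\le x/\sqrt{2\pi}$ in total variation. Thus
$$\mathbb E_{b,\Sigma}\,\phi_j\le\alpha_j+|b_j|\sqrt{LT/(2\pi)}.$$
Summing over $j$ completes the proof. □

## C Proofs of Theorem 2 and Corollary 1

**(1) Coverage.** If $b=0$, then $\theta=0$. In that case $\underline\theta\le0$, and hence $\widehat K=0$, with probability at least $1-\alpha_2$.

Suppose that $b\ne0$, and let $\hat\rho$ be the sample correlation of $\omega_0'r_t$ and $b'r_t$. With probability at least $1-\alpha_1-2\alpha_2=1-\alpha$,
$$\zeta\le\bar\zeta,\qquad\underline\theta\le\theta,\qquad\hat\rho\ge Q_3(\rho).$$
On this event, either $\underline\theta\le0$ and $\widehat K=0$, or (5) gives $\underline\rho\le\rho$. In the second case, the support $S$ of $b$ satisfies
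$$\widehat R(S)\ge\hat\rho\ge Q_3(\rho)\ge Q_3(\underline\rho).$$
Hence $\widehat K\le K(b)$, which proves (i).

**(2) Power.** In the economy of (ii), $\theta^2=\zeta=B^2L/N$. Thus $T\zeta\asymp\sqrt N$ and
$$\frac{T\zeta}{\sqrt{2N}}\to\chi\equiv\frac c{3\sqrt6}.$$
Fix $\lambda\in(1,3)$ and $\rho_0\in(3^{-1/2},\lambda^{-1/2})$. We use four facts.

(a) Since $N/T\to0$, we have $\|\widehat\Sigma/L-I\|_{\rm op}\to0$ in probability. Sample correlations between portfolios therefore converge uniformly to population correlations. Hence $\max_{|S|\le k}\widehat R(S)\to\sqrt{k/N}=3^{-1/2}$ in probability.

(b) By Chebyshev's inequality for sample moments, a sample correlation misses $\rho_0$ by a fixed amount with probability $O(1/T)=o(\alpha_2)$. Hence $Q_3(\rho_0)\to\rho_0$.

(c) Fix $x\in(0,1]$. If the true Sharpe ratio is $x\theta$, the ratio $\hat\theta/(x\theta)$ misses one by a fixed amount with probability $O(1/(T\zeta)+1/T)=o(\alpha_2)$, again by Chebyshev's inequality. Thus $Q_2(x\theta)/\theta\to x$, while $\hat\theta/\theta\to1$ in probability in the actual economy. It follows that $P(\underline\theta\ge x\theta)\to1$ for every $x<1$.

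(d) The denominator $\chi^2_{T-N}/(T-N)$ in the representation of $F$ is $1+o_P(N^{-1/2})$. Under noncentrality $xT\zeta$, the central limit theorem for its numerator gives $\sqrt{N/2}\,(F-1)\Rightarrow\mathcal N(x\chi,1)$. Using this with $x=1$ and $x=\lambda$, and noting that $\alpha_1\to\alpha$,
$$P\left(F<Q_1(\lambda\zeta)\right)\to\Phi\left((\lambda-1)\chi-z_\alpha\right).$$

On the event in (d), $\bar\zeta\le\lambda\zeta$. Outside a set of vanishing probability, (c) then gives $\underline\rho\ge\rho_0$, and (a) and (b) give
$$Q_3(\underline\rho)\ge Q_3(\rho_0)>\max_{|S|\le k}\widehat R(S).$$
This means that $\widehat K>k$. Letting $\lambda\uparrow3$, we obtain $\liminf P(\widehat K>k)\ge\Phi(2\chi-z_\alpha)$, where $2\chi=c\sqrt{2/27}$. Part (i) and Theorem 1 give the matching upper limit, which proves (ii).

**(3) Corollary 1.** Let $k_0$ be the leading term in (7), so that $\sqrt{2/27}\,TB^2L/k_0^{3/2}=z_\alpha+z_\beta$. Fix $\varepsilon\in(0,1)$.

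Along any sequence with $k\ge(1+\varepsilon)k_0$, Theorem 1 bounds the limiting power strictly below $1-\beta$. This holds even with known $\Sigma$ and coverage only under H1–H3. For $k=\lfloor(1-\varepsilon)k_0\rfloor$, Theorem 2 gives limiting power strictly above $1-\beta$, with unknown $\Sigma$ and coverage under H1 alone. □

## D Proof of Theorem 3

**(1) Part (i).** There is nothing to prove when $N\le k$. Otherwise take $m=\kappa+1$. Eventually $m\le N$, and we have $m\to\infty$ and $m/k\to0$. By (8),
$$TB^2D_m/k^{3/2}<(m/k)^{3/2}\to0.$$
Theorem 1 with $c=0$, applied to an arbitrary sequence of loadings, proves the claim.

**(2) Choice of the economy in part (ii).** Put $R=B\sqrt{TL}$. Then $R^2\ge\kappa^{3/2}\to\infty$, so eventually $R\ge3$. Take
$$m=\lceil2k\log(NR^2)\rceil,\qquad\varrho=\frac B{20}\sqrt{\frac{TD_m}m}.$$
By assumption $m/\kappa\to0$, so eventually $D_m\ge D_\kappa$. It follows that
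$$\varrho^2/\sqrt m\ge(\kappa/m)^{3/2}/400\to\infty.\tag{D.1}$$
Choose $S$ with $|S|=m$ and $\det\Sigma_S=D_m^m$. Under loadings $\tilde b$,
$$Y_S\equiv\sqrt T\,\Sigma_S^{-1/2}\bar r_S\sim\mathcal N(\vartheta(\tilde b),I_m),\qquad\vartheta(\tilde b)=\sqrt T\,\Sigma_S^{-1/2}(\Sigma\tilde b)_S.$$
The map $\vartheta$ is linear. It sends all $k$-sparse loadings, including those that use factors outside $S$, into a union of at most $N^k$ subspaces of dimension at most $k$.

Let $\mathcal H$ be the image under $\vartheta$ of the cube $\{b:b_S\in[0,B/m]^m,\ b_{S^c}=0\}$. It lies in the ball of radius $R$ and has volume $(B\sqrt{TD_m}/m)^m$.

Eventually $\varrho\ge1$, so the radius-$R$ ball of each subspace has a $\varrho$-net with at most $(3R)^k$ points. The points of $\mathcal H$ within distance $\varrho$ of the union are therefore covered by at most $(3NR)^k<2^m$ balls of radius $2\varrho$. Each such ball has volume at most
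$$\left(2\varrho\sqrt{2\pi e/m}\right)^m\le2^{-m}\operatorname{vol}(\mathcal H).$$
These balls cannot cover $\mathcal H$. Hence some $b$ in the cube satisfies $\|\vartheta(b)-\vartheta(\tilde b)\|>\varrho$ for every $k$-sparse $\tilde b$. This $b$ has $\|b\|_1\le B$.

**(3) The test.** Reject sparsity when
$$\|Y_S-\vartheta(b)\|^2\le m+\varrho^2/2.$$
Under $b$, the statistic is $\chi^2_m$, so Chebyshev's inequality gives power at least $1-8m/\varrho^4$.

Under any $k$-sparse loadings, the statistic has mean $m+\delta$ and variance $2m+4\delta$ for some $\delta\ge\varrho^2$. The rejection probability is then at most
$$\frac{2m+4\delta}{(\delta/2)^2}\le\frac{8m}{\varrho^4}+\frac{16}{\varrho^2}.$$
Both error probabilities tend to zero by (D.1). □
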